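# ON THE LIMITS OF RESTORING A DISTRIBUTION BY ITS R-FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R-function of a distribution on the line with mean zero is the between-class variance of a two-cell partition, regarded as a function of the cutting point. Lember proved that it separates continuous distributions, and stated that it determines a discrete distribution whose atoms are given. For a distribution with a positive, locally Hölder density on an interval, whose R-function has no constant piece there, all distributions with the same mean and R-function are found. They form a product of intervals. The factors correspond to the valleys of the R-function that pass a test involving the threshold 1/2 for the derivative of Lloyd's map. The statement on discrete distributions is shown to fail from five atoms on: for odd $n\ge3$, the largest number of distributions sharing $n$ atoms, the mean and the R-function is exactly $2^{(n-3)/2}$. Restoring the distribution function from rational data is NP-hard, even if a uniform error of 1/5 is allowed.

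**Key words:** R-function, between-class variance, Lloyd's map, characterization of distributions, NP-hardness.

## 1. PRELIMINARIES

Throughout, $X$ is a nondegenerate real random variable with mean zero and distribution function $F$. Put $I=\{t:0<F(t)<1\}$ and $b(t)=E[X;X\le t]$. For $t\in I$ the two conditional means are
$$a_-(t)=E(X\mid X\le t)=\frac{b(t)}{F(t)},\qquad a_+(t)=E(X\mid X>t)=\frac{-b(t)}{1-F(t)}.$$

**Definition 1.1.** *The R-function of $F$ is*
$$R(t)=a_-^2F+a_+^2(1-F)=\frac{b^2(t)}{F(t)(1-F(t))},\qquad t\in I,$$
*with $R=0$ outside $I$. The set of all distributions with mean zero and R-function $R$ is denoted by $\mathcal C(R)$.*

**Definition 1.2.** *The function $M=(a_-+a_+)/2$ on $I$ is called Lloyd's map of $F$.*

The function $R$ is the function $R_2$ of Lember [1] and the thresholding criterion of Otsu [2]. If the variance is finite, $EX^2-R(t)$ is the quadratic loss of the partition at $t$. The map $M$ is one step of the 2-means iteration [3].

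Lember proved that $\mathcal C(R)$ contains at most one continuous distribution [1, Proposition 2.1]. He also gave two members of one class with different atoms. In [1, Section 4] he stated that uniqueness returns when the atoms are prescribed, and proposed a recursion for the masses.

The closest later results known to us concern different questions. Liu and Pagès [4] showed that the quadratic loss, as a function of two freely chosen centres, determines every distribution with finite variance. In the R-function the centres are tied to the unknown distribution, so the inverse problem is nonlinear. Nistor and Popescu [5] computed the change of $R$ across an atom and studied the shape of the loss for a given distribution.

We determine how far the results of [1] extend.

* Theorem 3.1 describes all of $\mathcal C(R)$ when $F$ has a positive, locally Hölder density on $I$ and $R$ is constant on no subinterval of $I$. For example, the Laplace distribution is alone in its class, while a mixture of two centred Laplace distributions shares its class with a continuum of others.
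* Theorem 4.1 shows that prescribing the atoms can leave exponentially many distributions. The maximum is found exactly for an odd number of atoms, and within a factor of 2 for an even number.
* Theorem 4.2 shows that, unless P = NP, no polynomial-time algorithm can replace the recursion of [1], even approximately.

## 2. THE ANGULAR FORM

Let $U(t)=E|X-t|$. We use the following standard facts (cf. [6]). The function $U$ is convex, its left and right derivatives are $2F(t-)-1$ and $2F(t)-1$, and $U(t)-|t|\to0$ as $|t|\to\infty$. Conversely, every convex function with the last property comes from a distribution with mean zero.

Put $r=\sqrt R$ and define the angle $\theta(t)\in[-\pi/2,\pi/2]$ by $2F=1+\sin\theta$. On $I$ write
$$t=\rho\sin\alpha,\qquad r=\rho\cos\alpha,\qquad \rho>0,\quad |\alpha|<\pi/2.$$
Since $I=\{R>0\}$, the objects $I,\rho,\alpha$ depend only on $R$. We have $-2b=r\cos\theta$ and $U=t(2F-1)-2b$. Hence
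$$U=t\sin\theta+r\cos\theta \tag{2.1}$$
everywhere, and on $I$
$$U=\rho\cos(\theta-\alpha),\qquad M=r\tan\theta,\qquad M-t=\frac{\rho\sin(\theta-\alpha)}{\cos\theta}. \tag{2.2}$$
Where $r$ and $\theta$ are differentiable, the right-hand side of (2.1) has derivative $\sin\theta$ if and only if
$$r'\cos\theta=\rho\sin(\theta-\alpha)\,\theta'. \tag{2.3}$$

For a second distribution $G$ we write $\tilde U$ and $\tilde\theta$. The next statement is a one-sided version of the argument in [1, Proposition 2.1].

**Proposition 2.1.** *Let $F,G\in\mathcal C(R)$ and let $F$ be continuous. Then $D=U-\tilde U\ge0$, and $G(t-)=G(t)=F(t)$ wherever $D(t)=0$.*

*Proof.* At a minimum point $t$ of $D$, the one-sided derivatives give $G(t)\le F(t)\le G(t-)$. So these three numbers are equal, and $D(t)=0$ by (2.1). Since $D$ vanishes at infinity, it cannot take negative values. Every zero of $D$ is therefore a minimum point. □

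## 3. RESTORING A CONTINUOUS DISTRIBUTION

In this section we assume:

**(H)** $F$ is continuous and has a positive, locally Hölder continuous density on the open interval $I$.

Then $\theta,r,\alpha,M$ have locally Hölder derivatives on $I$, and $\theta'>0$. By (2.2) and (2.3), $r'=(M-t)\theta'$. Thus the critical points of $R$ in $I$ are the fixed points of $M$.

If $R$ is constant on an interval $[s_1,s_2]\subset I$, then $F$ is not determined by $R$. Indeed, replace $U$ on this interval by the maximum of its tangents at $s_1$ and $s_2$. The new function is convex and satisfies (2.1) with the same $r$. We exclude this case from now on.

**Definition 3.1.** *A valley with bottom $c$ is a maximal interval $V=(v_-,v_+)\subset I$ containing $c$ such that $R$ is strictly decreasing on $(v_-,c]$ and strictly increasing on $[c,v_+)$. The valley is free if each of its slopes $[v_-,c)$ and $(c,v_+]$ either is unbounded or contains a point $e$ with*
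$$M(e)=e,\qquad M'(e)>\tfrac12 .$$

Different valleys are disjoint. A finite end of a valley lies in $I$, because $R$ tends to zero at a finite end of $I$. Such an end is a fixed point of $M$.

**Theorem 3.1.** *Let $F$ satisfy (H), and let $R$ be constant on no subinterval of $I$. Every $G\in\mathcal C(R)$ coincides with $F$ outside the free valleys and has no atoms except possibly at their bottoms $c_V$. For every free valley $V$ there is an interval $K_V\ni0$ of positive length such that*
$$G\mapsto\big(G(c_V)-G(c_V-)\big)_{V\text{ free}}$$
*is a bijection of $\mathcal C(R)$ onto $\prod_V K_V$. In particular, $\mathcal C(R)=\{F\}$ if and only if there is no free valley.*

We first study the right slope of a valley. Put
$$x=\theta-\alpha,\qquad \kappa=\theta'\,\frac{\cos\alpha}{\cos\theta}>0 .$$
On $[c,v_+)$ we have $x\ge0$, and $x(c)=0$. Let $0<z<\pi/2-\theta$. The identity
$$\sin x\cos(\theta+z)-\cos\theta\sin(x+z)=-\cos\alpha\sin z$$
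shows that $\theta+z$ satisfies (2.3) if and only if
$$z'=-\kappa\,\frac{\sin z}{\sin(x+z)}. \tag{3.1}$$
The right-hand side is locally Lipschitz in $z$ for $0<z<\pi-x$, and $z=\pi/2-\theta$ is a solution.

For $0<\xi<\pi/2-|\alpha(c)|$, let $z_\xi$ be the solution with $z_\xi(c)=\xi$. It decreases and stays below $\pi/2-\theta$. It therefore exists until it tends to zero or $t$ reaches $v_+$; in the former case we continue it by zero. Positive solutions cannot cross, so $z_\xi$ is nondecreasing in $\xi$. We call $\xi$ *right-admissible* if $v_+=\infty$ or $z_\xi(v_+-)=0$.

**Lemma 3.1.** *Let $v_+<\infty$. A right-admissible $\xi$ exists if and only if $(c,v_+]$ contains a fixed point $e$ of $M$ with $M'(e)>1/2$.*

*Proof.* For a fixed point $e\in(c,v_+]$ put $q=M'(e)$, $h=\cos^2\alpha(e)/r(e)$ and $\tau=e-t$. We have $r'(e)=0$, $\tan\theta=M/r$ and $\tan\alpha=t/r$. Hence $\theta'(e)=qh$ and $\alpha'(e)=h$. For some $\gamma\in(0,1]$, as $\tau\downarrow0$,
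$$x=h(1-q)\tau+O(\tau^{1+\gamma}),\qquad \kappa=hq+O(\tau^\gamma). \tag{3.2}$$
In particular $q\le1$.

Suppose $q>1/2$ and take $0<\lambda<h(2q-1)$. On the line $z=\lambda\tau$, the right-hand side of (3.1) tends to
$$-\frac{hq\lambda}{h(1-q)+\lambda}<-\lambda .$$
So for a small $\tau_0$, no solution can reach this line from below while $0<\tau\le\tau_0$. Since $z_\xi\le\xi$, every sufficiently small $\xi$ gives $z_\xi(e-)=0$.

Conversely, suppose that $z=z_\xi$ is positive on $[c,e)$ and $z(e-)=0$, where $e\le v_+$. If $x(e)>0$, then $|z'|\le Cz$ near $e$, which is impossible. Thus $e$ is a fixed point.

Assume $q\le1/2$. Near $e$ we have $|z'|\le\kappa$, so $y=z/(h\tau)$ is bounded. By (3.1) and (3.2),
$$\tau\frac{d}{d\tau}\log y=\frac{\tau\kappa\sin z}{z\sin(x+z)}-1\le-\frac{2y}{1+2y}+C\tau^\gamma .$$
Integration from $\tau$ to a small $\tau_0$ gives
$$\log y(\tau)\ge-C'+\int_\tau^{\tau_0}\frac{2y(s)}{1+2y(s)}\,\frac{ds}{s}.$$
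Hence $y$ is bounded away from zero. But then the integral diverges as $\tau\downarrow0$, which contradicts the boundedness of $y$. □

Replacing $X$ by $-X$ gives the same results on the left slope. There the new angle is $\theta-z^-_\xi$, with $z^-_\xi(c)=\xi$. Call $\xi$ *admissible* if it is admissible on both sides. The admissible values form an interval with left end 0, and this interval is nonempty exactly when the valley is free.

*Proof of Theorem 3.1.* Let $G\in\mathcal C(R)$ and put $\tilde x=\tilde\theta-\alpha$. By Proposition 2.1, $G=F$ outside the open set $\{D>0\}\subset I$, and $G$ has no atoms outside it. Let $J$ be a component of this set.

By (2.2), $|\tilde x|=\arccos(\tilde U/\rho)$ is continuous on $J$ and exceeds $|x|$. The function $\tilde x$ has only upward jumps, so it cannot pass from positive to negative values in $J$. The right derivative $\sin\theta-\sin\tilde\theta$ of $D$ has the sign opposite to that of $\tilde x$. Since $D$ tends to zero at both ends of $J$, both signs occur. Thus there is a point $c\in J$ with $\tilde x<0$ to its left and $\tilde x>0$ to its right.

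On either side of $c$, the function $\tilde\theta=\alpha\mp\arccos(\tilde U/\rho)$ is continuous. Hence $\tilde U$, and then $\tilde\theta$, is continuously differentiable there. Apply (2.3) to $\tilde\theta$. Since $\tilde\theta'\ge0$, we get $r'\le0$ to the left of $c$ and $r'\ge0$ to the right. As $R$ has no constant piece, $J$ lies in a valley with bottom $c$. In particular, a valley contains at most one component.

Put $\xi=\tilde x(c)=-\tilde x(c-)$. Since $c$ is an interior point of $I$, we have $\xi<\pi/2-|\alpha(c)|$. To the right of $c$ in $J$, the difference $\tilde\theta-\theta$ is positive and solves (3.1). By Proposition 2.1 it tends to zero at the right end of $J$, if that end is finite. The left side is symmetric. Therefore $\xi$ is admissible, the valley is free, and
$$\tilde\theta=\theta-z_\xi^-\ \text{ on }(v_-,c),\qquad \tilde\theta=\theta+z_\xi\ \text{ on }[c,v_+). \tag{3.3}$$
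The mass of $G$ at $c$ is $\cos\alpha(c)\sin\xi$, a continuous and strictly increasing function of $\xi$. This proves the first assertion and injectivity. Let $K_V$ consist of 0 and the masses given by admissible $\xi$.

For surjectivity, choose admissible values in any collection of free valleys. Define $\tilde\theta$ by (3.3) in these valleys and by $\tilde\theta=\theta$ elsewhere. Put $\tilde U=t\sin\tilde\theta+r\cos\tilde\theta$.

In a modified valley, (2.3) holds for $\tilde\theta$ wherever $\tilde\theta\ne\theta$ and $t\neq c$. At such points $\tilde\theta'\ge0$ and $\tilde U'=\sin\tilde\theta$. At $c$ the angle jumps upwards, while $\tilde U$ is continuous, with value $\rho(c)\cos\xi>|c|$. Elsewhere in the valley $\tilde\theta$ is continuous, and at a finite end it joins $\theta$ continuously. Thus modifying finitely many valleys gives a convex function. In general $\tilde U$ is a pointwise limit of such functions, so it is convex.

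On a right slope, $0\le x\le x+z_\xi<\pi/2-\alpha$, and hence $t<\tilde U\le U$. Also $\tilde U+t$ is nondecreasing and positive at $c$. Together with the symmetric statements on the left slope, this gives $|t|\le\tilde U\le U$ everywhere. So $\tilde U$ comes from a distribution $G$ with mean zero.

The angle of $G$ is $\tilde\theta$. This has been shown inside the modified valleys. Outside them, the convex function $\tilde U$ touches the differentiable function $U$ from below, and so has the same derivative. Since $\cos\tilde\theta>0$ exactly on $I$, formula (2.1) shows that $G$ has R-function $R$. □

**Example 3.1.** *A distribution with a log-concave density is alone in its class.* Condition (H) holds. The function $t-a_-(t)$ is nondecreasing and $a_+(t)-t$ is nonincreasing [7]. Hence $M(t)-t$ is nonincreasing, and there is no valley. If $R$ were constant on a subinterval of $I$, both functions would be constant there. Then both $F$ and $1-F$ would be exponential there, which is impossible.

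**Example 3.2.** *The density $f(t)=\frac14e^{-|t|}+\frac12e^{-2|t|}$ is not determined by its R-function.* Its hazard rate $f/(1-F)$ is strictly decreasing on $[0,\infty)$, so
$$a_+'=\frac{f}{1-F}\,(a_+-t)>1\qquad(t\ge0).$$
By symmetry, $a_-'>1$ for $t\le0$. Both derivatives are always positive. Therefore $M'>1/2$ everywhere, $M(0)=0$ and $M'(0)>1$. Thus 0 is the bottom of a free valley. The function $R$ is positive, analytic on each half-line and tends to zero at infinity, so it has no constant piece. By Theorem 3.1, $\mathcal C(R)$ contains a distribution with any sufficiently small mass at 0.

**Example 3.3.** *A valley alone does not destroy uniqueness.* Let $F$ be the equal mixture of $N(j,\sigma^2)$, $j=-1,0,1$, with $\sigma$ small. As $\sigma\to0$, the function $u\mapsto M(\sigma u)$ converges in $C^1[0,1]$ to
$$\frac16\Big(\frac1{1-p(u)}-\frac1{p(u)}\Big),\qquad p(u)=\frac{1+\Phi(u)}3,$$
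where $\Phi$ is the standard normal distribution function. The limit has a positive derivative. Since $M$ increases and $M(0)=0$, we get $M(t)>t$ on $(0,t_0]$ for some $t_0\in(0,1/4)$ independent of $\sigma$. On $[t_0,3/4]$ we have $M\to1/4$ and $M'\to0$ uniformly. For $t\ge3/4$ we have $M(t)<(\max(t,1)+\sigma)/2<t$.

So the fixed points are 0 and $\pm e$, with $M'(\pm e)\to0$. There is one valley, it is not free, and $\mathcal C(R)=\{F\}$.

## 4. RESTORING A DISCRETE DISTRIBUTION

Suppose that atoms $t_1<\dots<t_n$ and positive numbers $R_1,\dots,R_{n-1}$ are given.

**Definition 4.1.** *A solution for these data is a distribution with mean zero and support exactly $\{t_1,\dots,t_n\}$ such that $R(t_i)=R_i$ for $i<n$.*

**Example 4.1.** On the atoms $-5,-1,0,1,5$ consider the masses
$$\tfrac1{20}(1,1,16,1,1)\qquad\text{and}\qquad\tfrac1{20}(1,3,12,3,1).$$
Both give $(R_1,\dots,R_4)=(25/19,\,1,\,1,\,25/19)$. This contradicts the uniqueness statement in [1, Section 4]. The recursion [1, (4.4)] takes the smaller root of a quadratic equation whenever $R$ decreases, and so misses the second distribution.

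Put $r_i=\sqrt{R_i}$, $r_0=r_n=0$, $\theta_0=-\pi/2$ and $\theta_n=\pi/2$. Through $2F(t_i)=1+\sin\theta_i$, solutions correspond to strictly increasing sequences $(\theta_i)$ with
$$t_i\sin\theta_{i-1}+r_{i-1}\cos\theta_{i-1}=t_i\sin\theta_i+r_i\cos\theta_i,\qquad 1\le i\le n. \tag{4.1}$$
Indeed, (4.1) says that $b_i=-\frac12r_i\cos\theta_i$ changes at step $i$ by $t_i$ times the mass at $t_i$, and $b_0=b_n=0$. For $i<n$ write $(t_i,r_i)=\rho_i(\sin\alpha_i,\cos\alpha_i)$. Then (4.1) becomes
$$\cos(\theta_i-\alpha_i)=\cos(\theta_{i-1}-\alpha_i)+\frac{r_{i-1}-r_i}{\rho_i}\cos\theta_{i-1}. \tag{4.2}$$
Its roots are $\theta_i=\alpha_i\pm\arccos(\cdot)$. Call an index $2\le i<n$ a *descent* if $r_i<r_{i-1}$ and an *ascent* if $r_i>r_{i-1}$.

**Lemma 4.1.** *Let $1\le i<n$, and let $|\theta_{i-1}|<\pi/2$ if $i\ge2$. Suppose that (4.2) has roots.*

*(i) If $i$ is not a descent, only the larger root can exceed $\theta_{i-1}$. It does so if $i=1$ or $i$ is an ascent.*

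*(ii) If $i$ is a descent, both roots exceed $\theta_{i-1}$ when $\theta_{i-1}<\alpha_i$, and neither does otherwise.*

*Proof.* At a descent, $|\theta_i-\alpha_i|<|\theta_{i-1}-\alpha_i|$. At other indices the opposite weak inequality holds, and it is strict at an ascent. For $i=1$ the larger root is $2\alpha_1-\theta_0>\theta_0$. The assertions follow. □

Both constructions below use symmetry to satisfy the equations on the right half. Given $t_1<\dots<t_k<0$ and $r_1,\dots,r_k>0$, define their *symmetric completion* by
$$n=2k+1,\qquad t_{k+1}=0,\qquad t_{2k+2-i}=-t_i,\qquad r_{2k+1-i}=r_i\quad(1\le i\le k).$$
A *chain* is a sequence $\theta_0<\theta_1<\dots<\theta_k<0$ satisfying (4.2) for $i\le k$. Every chain extends to a solution by $\theta_{2k+1-i}=-\theta_i$. Conversely, (4.1) at $i=k+1$ forces $\theta_{k+1}=-\theta_k$, so every solution begins with a chain.

**Theorem 4.1.** *Let $N(n)$ be the largest number of solutions for data with $n\ge3$ atoms. Then*
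$$2^{\lceil n/2\rceil-2}\le N(n)\le2^{\lfloor n/2\rfloor-1}.$$
*In particular, $N(n)=2^{(n-3)/2}$ for odd $n$.*

*Proof.* By Lemma 4.1 there are at most $2^d$ solutions, where $d$ is the number of descents. Replacing $X$ by $-X$ interchanges descents and ascents. There are at most $n-2$ of them together, which gives the upper bound.

Let $n=2k+1$ and $\delta=2^{-k}$. Put
$$\beta_1=-\frac\pi2+\frac\delta2,\qquad \beta_i=-\frac\pi2+\Big(2^{i-2}+\frac12\Big)\delta\quad(2\le i\le k).$$
Take $t_i=\tan\beta_i$ and $r_i=1-i\varepsilon$.

For $\varepsilon=0$ the roots of (4.2) are $\theta_{i-1}$ and $2\beta_i-\theta_{i-1}$. Choose the second root for $i=1$ and either root for $i\ge2$. By induction, $\theta_i$ takes each of the values $-\pi/2+j\delta$, $1\le j\le2^{i-1}$, exactly once. Hence $\theta_{i-1}\le\beta_i-\delta/2$ and $\theta_k<0$ for all $2^{k-1}$ choices.

All these roots are simple, so they depend continuously on $\varepsilon$. For small $\varepsilon>0$ the $2^{k-1}$ sequences still exist, are distinct, and satisfy $\theta_{i-1}<\alpha_i$ and $\theta_k<0$. Every index $2\le i\le k$ is now a descent. By Lemma 4.1 all the sequences are chains, so the symmetric completion has at least $2^{k-1}$ solutions.

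For $n=2k+2$, note that these solutions share $\theta_1$. Choose $\theta'\in(\theta_0,\theta_1)$ and replace $t_1$ by the two atoms
$$r_1\tan\frac{\theta_0+\theta'}2,\qquad r_1\tan\frac{\theta'+\theta_1}2,$$
both with the value $R_1$. They are smaller than $r_1\tan\theta_1$, which is smaller than $t_2$ for small $\varepsilon$. By (4.2), inserting $\theta'$ turns each old solution into a new one. □

The exact value of $N(n)$ for even $n$ is not determined here. Lemma 4.1 also gives a case where the uniqueness statement of [1] is correct. If $R_1,\dots,R_{n-1}$ first do not decrease and then do not increase, the angles are determined successively from the two ends. In general the choice of roots cannot be made efficiently.

**Theorem 4.2.** *Let the data $t_i,R_i$ be rational numbers written in binary.*

*(a) It is NP-hard to decide whether a solution exists.*

*(b) Suppose that a polynomial-time algorithm, on all data that have a solution, returns numbers $\hat F_i$ with $\max_i|\hat F_i-F(t_i)|\le1/5$ for some solution $F$. Then P = NP.*

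*Proof.* Let positive integers $w_1,\dots,w_m$ and an integer $T$ be given. Deciding whether
$$\sigma_1w_1+\dots+\sigma_mw_m=T \tag{4.3}$$
for some signs $\sigma_j=\pm1$ is NP-complete; the case $T=0$ is the partition problem [8].

*The data.* Put
$$B=|T|+\sum_j w_j,\quad k=2m+3,\quad \delta=\frac1{100kB},\quad A=\frac3{4\delta},\quad \eta=\frac\delta{100k},\quad \varepsilon=\eta^2 .$$
Define $g_i$ and $r_i$ by the following table, in which $1\le j\le m$, and then add $A$ to $g_2$ and to $g_4$.

| $i$ | $1$ | $2j$ | $2j+1$ | $2m+2$ | $2m+3$ |
|---|---|---|---|---|---|
| $g_i$ | $2B-T$ | $4B$ | $w_j$ | $2B$ | $1/2$ |
| $r_i$ | $1+\varepsilon$ | $1$ | $1+\varepsilon$ | $1+2\varepsilon$ | $1+\varepsilon$ |

Among $2,\dots,k$, the descents are $2,4,\dots,2m$ and $k$. The other indices are ascents.

Let $\beta_i=-\pi/2+\delta(g_1+\dots+g_i)$, so that $-\pi/2+\delta\le\beta_i\le-\pi/2+1.53$. Choose rational $t_i$ with $|t_i-\tan\beta_i|\le\varepsilon$. These numbers are negative and increasing, and can be computed in polynomial time. Moreover $|\alpha_i-\beta_i|\le2\varepsilon$. The data are the symmetric completion of $(t_i,r_i)_{i\le k}$.

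*The unperturbed recursion.* Consider first
$$\theta_0^0=-\pi/2,\qquad \theta_i^0=\beta_i\pm|\theta_{i-1}^0-\beta_i|.$$
Use the sign $(-1)^{j-1}\sigma_j$ at $i=2j$ for $j\le m$, either sign at $i=k$, and the plus sign elsewhere. With $\theta_i^0=\beta_i+\delta x_i$ and $x_0=0$, the recursion reads $x_i=\pm|g_i-x_{i-1}|$. Put
$$s_j=(-1)^j(\sigma_1w_1+\dots+\sigma_jw_j-T),\qquad 0\le j\le m,$$
so that $|s_j|\le B$. Induction gives $x_1=2B+s_0$ and
$$g_{2j}-x_{2j-1}=2B-s_{j-1}\ge B,\qquad x_{2j+1}=2B+s_j\qquad(1\le j\le m). \tag{4.4}$$
The only exception is that for $j=1$ both quantities are larger by $A$. This excess cancels at $i=4$. Next, $x_{2m+2}=|s_m|$, and so
$$g_k-x_{k-1}=\tfrac12-|s_m|. \tag{4.5}$$
All $|x_i|$ are at most $3B$, except that $|x_2|,|x_3|\le3B+A$. It follows that $\delta|x_i|<0.8$ and
$$\theta_i^0\le-\pi/2+3/2+(4m+10)B\delta\le-\pi/2+1.53 .$$

*The true recursion.* Use the same signs in (4.2). The last term of (4.2) is at most $\varepsilon$ in absolute value. For $u,v\in[0,\pi]$ we have $|\cos u-\cos v|\ge2(u-v)^2/\pi^2$. Hence, as long as the roots exist,
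$$\big||\theta_i-\alpha_i|-|\theta_{i-1}-\alpha_i|\big|\le3\eta .$$
The error $|\theta_i-\theta_i^0|$ thus grows by at most $3\eta+4\varepsilon\le7\eta$ per step, and never exceeds $0.07\delta$.

We check inductively that the roots exist. At an ascent, and at $i=1$, the right-hand side of (4.2) lies in $(0,1]$. At a descent, (4.4) and (4.5) give $|g_i-x_{i-1}|\ge1/2$. So $\alpha_i-\theta_{i-1}$ has the sign of $g_i-x_{i-1}$ and absolute value at least $\delta/4$. Then
$$1-\cos(\theta_{i-1}-\alpha_i)\ge\frac{\delta^2}{8\pi^2}>\varepsilon,$$
and there are two roots. All angles remain negative.

By Lemma 4.1 and (4.4), every sign vector $\sigma$ gives an increasing sequence $\theta_0<\dots<\theta_{k-1}$, and every chain begins with such a sequence. By Lemma 4.1 and (4.5), the sequence extends to a chain if and only if $|s_m|<1/2$, that is, if and only if (4.3) holds. This proves (a).

*Approximation.* The value $\theta_2^0+\pi/2$ equals $2\delta g_1\le0.012$ if $\sigma_1=-1$, and equals $2\delta g_2\ge3/2$ if $\sigma_1=1$. Consequently every solution satisfies
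$$F(t_2)<0.01\quad\text{if }\sigma_1=-1,\qquad F(t_2)>0.45\quad\text{if }\sigma_1=1 .$$
An approximation within 1/5 therefore reveals the first sign of some vector satisfying (4.3), provided one exists.

Repeat with $w_2,\dots,w_m$ and the target $T-\sigma_1w_1$, and so on. Stop any call that exceeds the polynomial time bound. After $m$ calls, test (4.3). The test succeeds exactly when (4.3) is solvable, which proves (b). □

## REFERENCES

1. Lember, J. On the restoration of distribution functions. *Proc. Estonian Acad. Sci. Phys. Math.*, 1996, **45**, 2/3, 250–258.
2. Otsu, N. A threshold selection method from gray-level histograms. *IEEE Trans. Syst. Man Cybern.*, 1979, **9**, 62–66.
3. Lloyd, S. P. Least squares quantization in PCM. *IEEE Trans. Inform. Theory*, 1982, **28**, 129–137.
4. Liu, Y. and Pagès, G. Characterization of probability distribution convergence in Wasserstein distance by $L^p$-quantization error function. *Bernoulli*, 2020, **26**, 1171–1204.
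5. Nistor, M.-A. and Popescu, I. One-cut risk profiles under quadratic loss: discrete convexity, continuous limits, and higher dimensions. arXiv:2609.05357, 2026.
6. Chacon, R. V. Potential processes. *Trans. Amer. Math. Soc.*, 1977, **226**, 39–58.
7. Bagnoli, M. and Bergstrom, T. Log-concave probability and its applications. *Econom. Theory*, 2005, **26**, 445–469.
8. Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations* (Miller, R. E. and Thatcher, J. W., eds.). Plenum, New York, 1972, 85–103.
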